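\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage{enumitem}
\setlist{nosep,leftmargin=*}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\KL}{\operatorname{D}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Revision Beyond Randomized Scheduling\\ in Parallel Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An ideal masked diffusion model draws all masked coordinates independently from the exact conditional marginals of its target. We ask how many rounds of such draws are needed when the sampler knows the target and has unlimited computation, but can output only values that were drawn. Scheduling alone needs almost linearly many. There is a full-support target on $d$ bits for which every rule that commits its batch before seeing the draws, even a randomized and adaptive one, needs $\Omega(d/\log^2d)$ rounds to reach forward Kullback--Leibler divergence $1/8$. Our main result is that revision removes this obstruction for all targets. If the sampler may mask values it holds, redraw them, and keep the old or the new value at each coordinate, then every distribution on $\Sigma^d$ can be sampled to divergence $\varepsilon$ in $\exp O(\sqrt{\log(d|\Sigma|/\varepsilon)})$ rounds. This is $d^{o(1)}$ when $|\Sigma|$ and $1/\varepsilon$ are polynomial in $d$. The marginals are never modified and may be arbitrarily small. If the sampler may only choose which fresh draws to commit, $O(\sqrt{d\log|\Sigma|})$ expected rounds give an exact sample. The main proof hides the missing coordinates among decoys and recovers them with the spread lemma. The upper bounds are existence results, not efficient algorithms.
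\end{abstract}

\section{Introduction}
One call to a masked diffusion model returns a conditional marginal for each masked coordinate. Drawing from all of them at once is fast, but the draws are independent, so dependence in the target is lost even by a perfect model \cite{chen,lavenant}. Most theory addresses this loss through the schedule. Wen et al.\ \cite{wen} determine how far deterministic adaptive schedules can go on several families of targets. Li, Jin and Wei \cite{ljw} and Wu \cite{wu} show that random schedules can go further on particular targets, because averaging over schedules changes the output law.

Decoders have two more options. They can look at the draws before deciding which to keep \cite{maskgit}, and they can mask and redraw earlier values \cite{maskpredict}. Li, Jin and Wei end by asking what happens to their separation under rejection or revision. It is not clear that these operations help on a general target. Choosing among draws biases the values that remain, and the next marginals are computed as if no choice had been made. We keep the predictor fixed and ask:
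\begin{center}
\emph{Is there a target whose exact marginals require polynomially many rounds,\\ however the draws are scheduled, rejected and revised?}
\end{center}
For scheduling alone there is one, already on bits. With rejection and revision there is none over any alphabet of polynomial size.

\begin{theorem}[Main result, informal]\label{thm:informal}
Consider samplers that know the target $p$, have unlimited computation and randomness, and output only values drawn from exact conditional marginals of $p$. Write $q$ for the output law.
\begin{enumerate}
\item For all large $d$ there is a full-support $p$ on $\{0,1\}^d$ such that every sampler that irrevocably chooses each batch before drawing it needs $\Omega(d/\log^2d)$ rounds to achieve $\KL(p\|q)\le1/8$.
\item For every $p$ on $\Sigma^d$ and $0<\varepsilon\le1/2$, a sampler that may mask held values, redraw them, and then keep the old value, the new value or neither at each coordinate achieves $\KL(p\|q)\le\varepsilon$ in $\exp O(\sqrt{\log(d|\Sigma|/\varepsilon)})$ rounds.
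\end{enumerate}
\end{theorem}
The formal statements are Theorems~\ref{thm:lower} and~\ref{thm:main}, respectively.

\paragraph{What the result shows.}
Independence within a round is not, by itself, a polynomial barrier. Over polynomial alphabets, a polynomial lower bound must restrict revision, computation, or knowledge of the target. The upper bound is easy if all conditional probabilities are at least some $\rho>0$: sample the answer privately and wait $O(\rho^{-1}\log(d/\varepsilon))$ rounds for each coordinate to match it. But $\rho\le1/|\Sigma|$, and $\rho$ can be arbitrarily small even on bits. When $|\Sigma|=d$, our sampler is offered only $d^{o(1)}$ of the $d$ symbols at each coordinate during its entire run, and it assembles an accurate sample from them.

\paragraph{The mechanism: hidden decoys.}
We design the sampler backwards. Suppose the goal is to add a small random set $F$ of coordinates to a much larger random set $Z$. Their union does not reveal which part is $F$, so we can sample many decoy explanations from the posterior. Now mask a random part of the true set and the decoys together. At a suitable masking rate, the masked values have enough entropy that a portion of them is \emph{spread} relative to the exact marginals. The spread lemma shows that one round of draws can supply this portion with the correct joint law. The decoys are so numerous that the bias from all earlier choices is small in comparison. By symmetry, the true set receives its share of the portion supplied, so a smaller $F$ would have sufficed one round earlier.

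\paragraph{Further results.}
The following also concern a known target and unlimited computation.
\begin{itemize}
\item \emph{Rejection alone.} A sampler that chooses which draws to commit, and never revises, can sample any target exactly in $O(\sqrt{d\log|\Sigma|})$ expected rounds (Theorem~\ref{thm:select}).
\item \emph{Inexact predictors.} If the predictor underestimates no conditional probability by more than a factor $M$, revision still reaches any accuracy, with about $M$ times as many rounds (Corollary~\ref{cor:robust}).
\item \emph{Randomness becomes dispensable.} For binary targets with fair marginals, two rounds of discarded draws replace all private randomness, up to total variation $2^{-d}$ (Proposition~\ref{prop:derand}).
\item \emph{The alphabet matters.} With $\log|\Sigma|=O(d\log d)$, even revision can require $d$ rounds (Proposition~\ref{prop:alphabet}).
\end{itemize}

\paragraph{Related work.}
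Wen et al.\ \cite[Theorem~18]{wen} prove that a binary mixture of codebooks has depth $\Theta(d/\log d)$ for deterministic adaptive rules. Our hard target is also a mixture of codebooks. Deterministic bounds need not survive randomization \cite{ljw,wu}, and the contribution of Theorem~\ref{thm:lower} is to cover randomized rules, at the cost of one logarithm. Wu's lower bounds for randomized adaptive rules on binary targets have order $\log\log d$. Huang \cite{huang} determines the tradeoff between rounds and shared randomness for permutations, where $|\Sigma|=d$.

Jiang, Haghtalab and Chen \cite{jiang} establish benefits of remasking and revision using predictors built to simulate a given circuit. Dmitriev, Huang and Wei \cite{dmitriev} bound the steps of remasking diffusions through the dependence in the target. Our predictor is the target's own family of marginals, and our bound is uniform over targets.

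For an \emph{unknown} target accessed by polynomially many marginal queries, $\widetilde O(d^{2/3})$ rounds suffice by \cite{agr} and $\widetilde O(\sqrt d)$ by \cite{anari}, while $\widetilde\Omega(d^{1/3})$ are necessary \cite{agr}. Those algorithms may write any symbol, so the two models are incomparable. Theorem~\ref{thm:select} obtains the square-root rate in our model by adapting block verification \cite{sun} and the pinning argument of \cite{agr}. We know of no earlier subpolynomial bound for all targets with unmodified marginals.

Two tools come from combinatorics and complexity. Lemma~\ref{lem:cover} is a coupling form of the spread lemma \cite{alwz,fknp}, proved by the resampling method of \cite{tao,mnsz}. Lemma~\ref{lem:core} is an entropy version of density restoration \cite{gpw}. The backward construction with decoys is the new ingredient.

\paragraph{Organization.}
Section~\ref{sec:model} defines the samplers. Section~\ref{sec:main} proves the upper bound for revision and Section~\ref{sec:lower} the lower bound for scheduling. Section~\ref{sec:select} treats rejection alone, and Section~\ref{sec:robust} gives extensions and limits. Two proofs are deferred to the appendix.

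\section{Sampling model}\label{sec:model}
Logarithms are natural. We write $H$ for entropy, $h_2$ for binary entropy, $\KL$ for Kullback--Leibler divergence and $\TV$ for total variation. The target $p$ is a law on $\Sigma^d$ with $2\le|\Sigma|<\infty$, and $X\sim p$.

A \emph{token} is a pair $t=(j,s)\in[d]\times\Sigma$. There are $N=d|\Sigma|$ tokens. A \emph{partial assignment} $h$ is a set of tokens with distinct coordinates, and $\dom h$ is its set of coordinates. For $S\subseteq[d]$ put $X_S=\{(j,X_j):j\in S\}$. Note that $X_S$ determines $S$. We write $p(h)=\Pr(h\subseteq X_{[d]})$ and $p(g\mid h)=p(g\cup h)/p(h)$.

\paragraph{One round.}
The \emph{state} of a sampler is a partial assignment $h$, initially empty. In one round the sampler
\begin{enumerate}
\item chooses a \emph{context} $c\subseteq h$ with $p(c)>0$;
\item receives a set $Y$ of independent tokens, one for each coordinate outside $\dom c$, drawn with the exact probabilities $p(t\mid c)$;
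\item replaces $h$ by a partial assignment $h'\subseteq h\cup Y$.
\end{enumerate}
Its decisions may depend arbitrarily on $p$, on everything observed so far and on private randomness. Its final state must be complete and is the output.

\paragraph{Three classes of samplers.}
A \emph{revising} sampler may use the whole interface. It holds at most one value per coordinate, and it may retain a value that it left out of the context. A \emph{selecting} sampler always has $c=h\subseteq h'$. A \emph{scheduling} sampler has $c=h$, chooses a batch $B$ before seeing $Y$, and adds exactly the draws in $B$. On full-support targets, scheduling samplers include both exact-marginal classes compared in \cite{ljw}, as well as all mixtures of adaptive rules.

\paragraph{Composing rounds.}
A rule for one round that depends only on the state is a Markov kernel on states. Kernels contract total variation. Thus, if each rule in a sequence maps one prescribed law to within $\eta$ of the next, the errors at most add.

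\section{Revision samples every target in few rounds}\label{sec:main}
\begin{theorem}[Universal bound for revision]\label{thm:main}
There is an absolute constant $C_0$ with the following property. For every law $p$ on $\Sigma^d$ and every $0<\varepsilon\le1/2$, some revising sampler satisfies $\KL(p\|q)\le\varepsilon$ and uses, on every trajectory, at most
\[
\exp\Bigl(C_0\sqrt{\log(d|\Sigma|/\varepsilon)}\Bigr)\quad\text{rounds.}
\]
\end{theorem}

\paragraph{Parameters.}
Let $L\ge2$, eventually of order $\log(N/\varepsilon)$, and put
\begin{equation}\label{eq:parameters}
\eta=Ne^{-L},\quad \lambda=\frac{2^{-38}}L,\quad J=\bigl\lceil6L^2e^{\sqrt L}\bigr\rceil,\quad
\delta=\frac{e^{-3}}J,\quad \alpha_0=\lambda e^{-3\sqrt L-3}.
\end{equation}
Since $\log(ex)\le x$, every $f\in[0,1]$ satisfies
\begin{equation}\label{eq:scalar}
h_2(f)\le f\log(e/f)\le Lf+e^{-L}.
\end{equation}
By subadditivity, every random set $G$ of tokens or of coordinates therefore has
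\begin{equation}\label{eq:size}
H(G)\le L\,\E|G|+\eta.
\end{equation}
An \emph{$\alpha$-random set} contains each coordinate independently with probability $\alpha$. Let $\pi_\alpha$ be the law of $X_Z$ when $Z$ is $\alpha$-random and independent of $X$.

\paragraph{Proof outline.}
The main task is to pass from $\pi_\alpha$ to $\pi_{\alpha'}$ for a slightly larger $\alpha'$. One round can supply any spread set of tokens (Lemma~\ref{lem:cover}), and a set with surplus entropy has a large spread part (Lemma~\ref{lem:core}). We enlarge the set of missing coordinates with decoys (Lemma~\ref{lem:decoy}) and find a masking rate at which the enlarged set has surplus entropy (Lemma~\ref{lem:scale}). Together these facts show that one round accounts for a $1/J$ fraction of the missing coordinates (Proposition~\ref{prop:step}). Section~\ref{sec:assemble} iterates this step.

\subsection{One round supplies a spread set}
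Let $\mu$ be a product law on some of the coordinates. Write $\mu(t)$ for the probability of token $t$, and $\mu(g)=\prod_{t\in g}\mu(t)$. A random partial assignment $G$ is \emph{$\lambda$-spread for $\mu$} if
\[
\Pr(g\subseteq G)\le\lambda^{|g|}\mu(g)\qquad\text{for every }g.
\]

\begin{lemma}[Covering]\label{lem:cover}
With the parameters \eqref{eq:parameters}, if $G$ is $\lambda$-spread for $\mu$, then $G$ can be coupled with $Y\sim\mu$ so that $\Pr(G\not\subseteq Y)\le\eta$.
\end{lemma}
The proof is in Appendix~\ref{app:cover}. The next lemma splits any random assignment into a core of low entropy and a spread remainder.

\begin{lemma}[Core and remainder]\label{lem:core}
Let $0<\lambda\le1$, and let $Q$ be a random partial assignment whose tokens have positive $\mu$-probability. There is a random $C\subseteq Q$ such that $Q\setminus C$ is $\lambda$-spread for $\mu$ conditionally on each value of $C$, and
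\begin{equation}\label{eq:core}
H(C)\le\E\sum_{t\in Q}\log\frac e{\lambda\mu(t)}.
\end{equation}
\end{lemma}
\begin{proof}
Put $w(g)=\sum_{t\in g}\log(e/(\lambda\mu(t)))$, a sum of positive terms. Among all conditional laws of a subset $C\subseteq Q$ given $Q$, choose one that minimizes $H(C)-\E w(C)$. It exists by compactness. The choice $C=\emptyset$ has value zero, which gives \eqref{eq:core}.

Fix $c$ with $\Pr(C=c)>0$ and a nonempty $g$ with $f=\Pr(g\subseteq Q\setminus C\mid C=c)>0$. Replace $C$ by $c\cup g$ on the event $\{C=c,\ g\subseteq Q\setminus C\}$. The new core is a function of the old one and the indicator of this event. Its entropy is therefore larger by at most $\Pr(C=c)f\log(e/f)$, while $\E w(C)$ is larger by exactly $\Pr(C=c)fw(g)$. Minimality forces $w(g)\le\log(e/f)$. Hence $f\le e(\lambda/e)^{|g|}\mu(g)\le\lambda^{|g|}\mu(g)$.
\end{proof}

\subsection{Missing coordinates have many decoys}\label{sec:decoy}
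We use the following setting until the end of Section~\ref{sec:step}. Let $0<\alpha\le\alpha_0$. Let $X,Z,B$ be independent, with $X\sim p$, $Z$ an $\alpha$-random set and $B$ a $\delta\alpha$-random set. Let
\[
F\subseteq B\setminus Z,\qquad S=Z\cup F,\qquad r=\E|F|\ge\eta.
\]
The \emph{missing set} $F$ may depend on $(X,Z,B)$ and on further randomness in any way. Let $\beta$ be the law of $Z$, and define
\[
b=\log\frac{1-\alpha}\alpha,\qquad \Lambda=\KL\bigl(\law(S,X)\,\|\,\beta\otimes p\bigr).
\]
Thus $\Lambda$ measures the bias of $S$, and \eqref{eq:parameters} gives
\begin{equation}\label{eq:slack}
b\ge\log(1/\alpha_0)-1=3\sqrt L+\log(e/\lambda)+1.
\end{equation}
Put $F_1=F$. Given $(S,X)$, draw decoys $F_2,\dots,F_J$ independently from the conditional law of $F$, using fresh randomness. Let $U=\bigcup_iF_i\subseteq S$ and $u=\E|U|$.

\begin{lemma}[Decoys outweigh the bias]\label{lem:decoy}
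We have $\Lambda\le(L+1)r$ and $u\ge Jr/(2L)$.
\end{lemma}
\begin{proof}
Adding one coordinate to a set multiplies its $\beta$-probability by $e^{-b}$, so $\E[-\log\beta(S)]=H(Z)+br$. The pairs $(Z,F)$ and $(S,F)$ determine each other, so
\[
H(S\mid X)=H(Z)+H(F\mid Z,X)-H(F\mid S,X).
\]
Since $F\subseteq B$, we have $\Pr(F=f\mid Z,X)\le(\delta\alpha)^{|f|}$, and hence $H(F\mid Z,X)\ge r(b+\log(1/\delta))$. It follows that
\begin{equation}\label{eq:ambiguity}
0\le\Lambda=\E[-\log\beta(S)]-H(S\mid X)\le H(F\mid S,X)-r\log(1/\delta).
\end{equation}
By \eqref{eq:size}, $\Lambda\le H(F)\le(L+1)r$.

Let $f_j=\Pr(j\in F\mid S,X)$ and $r_0=\E\sum_jf_j\ind\{f_j\le1/J\}$. Bound $h_2(f_j)$ by $f_j\log(eJ)$ when $f_j>1/J$, and by \eqref{eq:scalar} otherwise. With \eqref{eq:ambiguity} this gives
\[
r(3+\log J)\le H(F\mid S,X)\le r(1+\log J)+Lr_0+\eta,
\]
so $r_0\ge r/L$. Finally, $1-(1-f)^J\ge Jf/2$ for $f\le1/J$, and therefore $u\ge Jr_0/2$.
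\end{proof}

\subsection{Some masking rate leaves surplus entropy}
For $0<\theta\le1$, let $A$ contain each element of $U$ independently with probability $\theta$. The tokens $X_A$ will be masked, leaving the context $K=X_{S\setminus A}$.

\begin{lemma}[Choice of the masking rate]\label{lem:scale}
For some deterministic $\theta\in[e^{-\sqrt L},1]$,
\begin{equation}\label{eq:surplus}
H(X_A\mid K)\ge\E\sum_{t\in X_A}\log\frac1{p(t\mid K)}+(b-3\sqrt L)\theta u-\Lambda.
\end{equation}
\end{lemma}
The entropy on the left includes the uncertainty about the positions $A$.
\begin{proof}
Define the nonnegative polynomial $\phi(\theta)=\E\log[p(K)/p(X_S)]$. We have $\pi_\alpha(h)=\beta(\dom h)p(h)$. Data processing and Gibbs' inequality give, respectively,
\[
H(X_S)\ge\E[-\log\pi_\alpha(X_S)]-\Lambda,\qquad H(K)\le\E[-\log\pi_\alpha(K)].
\]
Since $(K,X_A)$ determines $X_S$, for every $\theta$ we obtain
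\begin{equation}\label{eq:joint}
H(X_A\mid K)\ge H(X_S)-H(K)\ge b\theta u+\phi(\theta)-\Lambda.
\end{equation}
Take $\theta=1$ and use \eqref{eq:size}, Lemma~\ref{lem:decoy} and $\eta\le r\le u$. This yields
$\phi(1)\le Lu+\eta+\Lambda\le3Lu$.

Next, differentiate with respect to the independent inclusion probabilities, as in the Margulis--Russo formula:
\begin{equation}\label{eq:russo}
\theta\phi'(\theta)=\E\sum_{j\in A}\log\frac{p(X_{S\setminus A})}{p(X_{(S\setminus A)\cup\{j\}})}
=\E\sum_{t\in X_A}\log\frac1{p(t\mid K)}.
\end{equation}
The function $x\mapsto e^{-x}\phi(e^x)$ is nonnegative on $[-\sqrt L,0]$ and is at most $3Lu$ at $0$. By the mean value theorem, its derivative is at most $3\sqrt L\,u$ at some point $x$. For $\theta=e^x$ this says $\theta\phi'(\theta)-\phi(\theta)\le3\sqrt L\,\theta u$. Combining this with \eqref{eq:joint} and \eqref{eq:russo} proves the lemma.
\end{proof}

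\subsection{One round shrinks the missing set}\label{sec:step}
\begin{proposition}[Backward step]\label{prop:step}
In the setting of Section~\ref{sec:decoy}, there is a random $F'\subseteq F$ with $\E|F'|\le(1-1/J)r$ such that one revising round maps $\law(X_{Z\cup F'})$ to within total variation $\eta$ of $\law(X_{Z\cup F})$.
\end{proposition}
\begin{proof}
Fix $\theta$ from Lemma~\ref{lem:scale}. For each value of $K$, apply Lemma~\ref{lem:core} to the conditional law of $X_A$, with $\mu(t)=p(t\mid K)$. These probabilities are positive on $X_A$ because $p(X)>0$. Generate the core $C$ from $(K,X_A)$ with fresh randomness, and put $G=X_A\setminus C$. Given $(K,C)$, the set $G$ is $\lambda$-spread for the exact marginals at $K$.

\emph{The remainder is large.} By \eqref{eq:core} and \eqref{eq:size},
\[
H(X_A\mid K)\le H(C\mid K)+H(G)\le\E\sum_{t\in X_A}\log\frac1{p(t\mid K)}+\theta u\log\frac e\lambda+L\,\E|G|+\eta.
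\]
Comparison with \eqref{eq:surplus}, using \eqref{eq:slack}, gives $L\,\E|G|\ge\theta u-\Lambda-\eta$. Lemma~\ref{lem:decoy} and the choice of $J$ give $\theta u\ge3Lr$ and $\Lambda+\eta\le(L+2)r\le2Lr$. Hence $\E|G|\ge r$.

\emph{The true missing set receives its share.} Given $(S,X)$, the sets $F_1,\dots,F_J$ are independent and identically distributed. The set $G$ was generated from $(S,X,U)$ and fresh randomness, and $U$ is symmetric in the $F_i$. So $\E|F_i\cap\dom G|$ does not depend on $i$. The $F_i$ cover $\dom G$, so this common value is at least $\E|G|/J\ge r/J$. Define $F'=F\setminus\dom G$.

\emph{The round.} We have
\[
K\cup C=X_{S\setminus\dom G}\subseteq X_{Z\cup F'},\qquad K\cup C\cup G=X_S.
\]
In state $h$, the sampler privately draws $(K,C)$ from its conditional law given $X_{Z\cup F'}=h$. It uses the context $K\subseteq h$ and receives $Y$. Lemma~\ref{lem:cover} couples the conditional law of $G$ given $(K,C)$ with the law of $Y$. The sampler privately draws $G^*$ from this coupling, given $(K,C,Y)$. If $G^*\subseteq Y$, it moves to $K\cup C\cup G^*\subseteq h\cup Y$. Otherwise it keeps $h$.

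Suppose $h$ has the law of $X_{Z\cup F'}$. Then $(K,C,G^*)$ has the law of $(K,C,G)$, so $K\cup C\cup G^*$ has exactly the law of $X_S$. The move fails with probability at most $\eta$. On states of probability zero the rule uses the empty context and keeps its state.
\end{proof}
The variables $X,Z,B,F$ serve only to define conditional laws. The sampler does not fix its output in advance.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:assemble}
\emph{One level.} Let $\alpha\le\alpha_0$ and start with $F^{(0)}=B\setminus Z$. Then $X_{Z\cup F^{(0)}}$ has law $\pi_{\alpha'}$, where
\[
\alpha'=\alpha+\delta\alpha(1-\alpha)\ge(1+\delta/2)\alpha.
\]
Apply Proposition~\ref{prop:step} repeatedly to get $F^{(0)}\supseteq F^{(1)}\supseteq\dots\supseteq F^{(m)}$, stopping when $\E|F^{(m)}|<\eta$. Each application only extends the probability space, so its hypotheses persist. Since $de^{-L}<\eta$, we have $m\le\lceil JL\rceil$. The law of $X_{Z\cup F^{(m)}}$ is within $\eta$ of $\pi_\alpha$. Running the $m$ rules in reverse order of construction therefore maps $\pi_\alpha$ to within $(m+1)\eta$ of $\pi_{\alpha'}$.

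\emph{One phase.} The empty state is within $\eta$ of $\pi_\alpha$ for $\alpha=e^{-L}$. After $O(L/\delta)=O(JL)$ levels we reach a density $\alpha_*>\alpha_0$. Thus $\pi_{\alpha_*}$ can be sampled in $O(J^2L^2)$ rounds with error $O(J^2L^2\eta)$. The same parameters work for every target on at most $d$ coordinates.

\emph{All coordinates.} After a phase, freeze the current assignment $h$ by keeping it in all later states and contexts. Run the next phase for the target $p(\cdot\mid h)$ on the remaining coordinates. Its conditional marginals are conditional marginals of $p$. All our rules keep $p(h)>0$. If the phases were exact, the frozen assignment would be $X$ restricted to an independent random set. After $\lceil L/\alpha_0\rceil$ phases, that set would be $[d]$ except with probability at most $de^{-L}\le\eta$. A last round with the empty context fills any remaining gaps. The number of rounds and the output law $q_0$ satisfy
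\begin{equation}\label{eq:total}
T=O(J^2L^3/\alpha_0)=O\bigl(L^8e^{5\sqrt L}\bigr),\qquad
\TV(p,q_0)=O\bigl(L^8e^{5\sqrt L}\eta\bigr)=O\bigl(Ne^{-L/2}\bigr).
\end{equation}

\emph{From total variation to divergence.} Let $\zeta=(\varepsilon/(4N))^2$, and choose $L=O(\log(N/\varepsilon))$ so that $\TV(p,q_0)\le\zeta^2$. With probability $\zeta$, output instead the draws of a single round with the empty context. The resulting law is
\[
q(x)=(1-\zeta)q_0(x)+\zeta\prod_jp_j(x_j),
\]
where $p_j$ is the law of $X_j$. The set $\mathcal B=\{x:q_0(x)<(1-\zeta)p(x)\}$ has mass $\xi=p(\mathcal B)\le\zeta$. Outside $\mathcal B$, $\log(p/q)\le-2\log(1-\zeta)\le4\zeta$. On $\mathcal B$, $\log(p/q)\le\log(1/\zeta)+\sum_j\log(1/p_j(x_j))$. For fixed $j$, write $\xi_s=\Pr(X\in\mathcal B,X_j=s)\le p_j(s)$. Then
\[
\sum_s\xi_s\log\frac1{p_j(s)}\le\sum_s\xi_s\log\frac1{\xi_s}\le\xi\log\frac{|\Sigma|}\xi\le\zeta\log\frac{|\Sigma|}\zeta.
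\]
Consequently $\KL(p\|q)\le4\zeta+(d+1)\zeta\log(|\Sigma|/\zeta)\le4\zeta+2N\sqrt\zeta\le\varepsilon$. The bound on rounds follows from \eqref{eq:total}.\qed

\section{Scheduling needs almost linearly many rounds}\label{sec:lower}
\begin{theorem}[Lower bound for randomized adaptive schedules]\label{thm:lower}
There is an absolute constant $C_1$ such that, for all large $d$, some full-support $p$ on $\{0,1\}^d$ has the following property. Every scheduling sampler with at most $T$ expected rounds satisfies
\[
\TV(p,q)\ge\frac12-C_1\frac{T\log^2d}d.
\]
By Pinsker's inequality, $\KL(p\|q)\le1/8$ requires $T\ge d/(4C_1\log^2d)$.
\end{theorem}

\paragraph{The construction.}
Notation in this section is independent of Section~\ref{sec:main}. Put $u=\lceil20\log d\rceil$ and $n=\lfloor d/(8u)\rfloor$. For each \emph{level} $m\in\{4u,8u,\dots,4un\}$, let a codebook consist of $2^m$ independent uniform strings. With probability $1/2$, the target is a uniform string. Otherwise it is a uniform entry of a uniformly chosen codebook. Let $N_m(h)$ count the entries of codebook $m$ that extend $h$, and put $r_m(h)=2^{|h|-m}N_m(h)$. Then
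\begin{equation}\label{eq:codebook}
p(h)=2^{-|h|}\,\frac{n+\sum_mr_m(h)}{2n}.
\end{equation}
The idea is that a sampler can enter codebook $m$ only if it pauses with about $m$ coordinates revealed.

\begin{lemma}[Regular codebooks]\label{lem:codes}
For large $d$, the codebooks can be fixed so that the following hold for every level $m$ and partial assignment $h$.
\begin{enumerate}[label=(\alph*)]
\item If $|h|\le m-u$, then $|r_m(h)-1|\le1/(2u)$.
\item If $y$ has a product law on a set $B$ disjoint from $\dom h$, with all marginal probabilities in $[1/4,3/4]$, then
$\E N_m(h\cup y)\le6\cdot2^{m-|h|-|B|}+3d^2(3/4)^{|B|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Chernoff's bound, (a) fails somewhere with probability at most $2d\,3^d\exp(-2^u/(12u^2))=o(1)$.

For (b), round each marginal probability up to a multiple of $1/(4d)$. For a string $x$, let $f(x)$ be the indicator that $x$ extends $h$, multiplied by the rounded probabilities of the symbols of $x$ on $B$. Then $\E N_m(h\cup y)$ is at most the sum of $f$ over codebook $m$. Rounding costs a factor of at most $(1+1/d)^d\le e$. So this sum has mean at most $e2^{m-|h|-|B|}$, and $\max f\le e(3/4)^{|B|}$. The inequality $e^z\le1+2z$ on $[0,1]$ and Markov's inequality show that the sum exceeds twice its mean plus $d^2\max f$ with probability at most $e^{-d^2}$. There are at most $d(4d+1)^{2d}$ pairs $(m,f)$, so a union bound applies.
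\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call $h$ \emph{quiet} if $r_m(h)\le n/u$ for every $m$. The empty state is quiet. A complete codebook entry is not, since it has $r_m\ge2^{d/2}$ for some $m$. The target gives codebook entries mass at least $1/2$. It suffices to show that the sampler ever leaves the quiet states with probability $O(Tu/n)$.

Let $h$ be quiet, let $k=|h|$, and let $t$ be a token on a new coordinate. A level $m<k-u$ has $N_m(h)=0$, as otherwise $r_m(h)>2^u>n$. A level $m>k+u$ has $r_m(h\cup\{t\})-r_m(h)\le1/u$ by (a). At most one level lies within $u$ of $k$, and for it this difference is at most $r_m(h)\le n/u$. By \eqref{eq:codebook},
\begin{equation}\label{eq:bias}
p(t\mid h)\le\gamma/2,\qquad\text{where }\gamma=1+2/u.
\end{equation}
Define $\Phi(h)=1$ if $h$ is not quiet. If $h$ is quiet, put
\[
\Phi(h)=\frac un\,\gamma^{m+2u-|h|}\,r_m(h)
\]
when a level $m$ lies within $u$ of $|h|$, and $\Phi(h)=0$ otherwise. From a quiet $h$, draw any batch $B$ to obtain $h'$, and let $k'=k+|B|$. We claim that
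\begin{equation}\label{eq:drift}
\E\Phi(h')\le\Phi(h)+O(u/n).
\end{equation}

\emph{Short batches: $|B|\le u$.} At most one level $m$ lies in $[k-u,k+2u]$. Lower levels have no surviving entries, and higher levels satisfy (a) at $h'$. If there is no such $m$, then $\Phi(h')=0$. Otherwise $m+2u-k'\ge0$, so $\Phi(h')\le(u/n)\gamma^{m+2u-k'}r_m(h')$ whether or not $h'$ is quiet. By \eqref{eq:bias}, $\E r_m(h')\le\gamma^{|B|}r_m(h)$. Hence
\[
\E\Phi(h')\le\frac un\,\gamma^{m+2u-k}\,r_m(h).
\]
The right side equals $\Phi(h)$ if $m\le k+u$. Otherwise it is at most $2e^8u/n$, by (a).

\emph{Long batches: $|B|>u$.} Levels above $k'+u$ satisfy (a) at $h'$. Since $\gamma^{3u}\le e^6$ and the counts are integers,
\[
\Phi(h')\le\sum_{m<k'-u}N_m(h')+e^6\sum_{|m-k'|\le u}\min\Bigl\{1,\frac un2^{k'-m}\Bigr\}N_m(h').
\]
By \eqref{eq:bias}, property (b) applies and gives $\E N_m(h')\le6\cdot2^{m-k'}+3d^{-3}$. The second sum has at most one term. Thus $\E\Phi(h')=O(n2^{-u}+nd^{-3}+u/n)=O(u/n)$, which proves \eqref{eq:drift}.

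The batch is chosen before its draws, so \eqref{eq:drift} holds conditionally on the past and on the private randomness. Sum it until the run ends or first leaves the quiet states. Since $\Phi(\emptyset)=0$, the probability of leaving is $O(Tu/n)=O(T\log^2d/d)$.
\end{proof}

\section{Rejection without revision}\label{sec:select}
Choosing the batch after seeing the draws already gives a polynomial improvement over Theorem~\ref{thm:lower}.

\begin{theorem}[Exact sampling by selection]\label{thm:select}
For every law $p$ on $\Sigma^d$, some selecting sampler has output law exactly $p$ and uses $O(\sqrt{d\log|\Sigma|})$ rounds in expectation.
\end{theorem}
Speculative decoding accepts a run of draws and then samples one token from a corrected law. A selecting sampler has no access to that law. We let the sampler forget the order in which its tokens arrived. The required correction is then dominated by the exact marginals and can be selected from a fresh round. The proof is in Appendix~\ref{app:select}.

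\section{Robustness and limits}\label{sec:robust}
\begin{corollary}[Inexact predictors]\label{cor:robust}
Let $M\ge1$ and $0<\varepsilon\le1/2$. Suppose tokens are drawn from known kernels with $\widehat p(t\mid c)\ge p(t\mid c)/M$ whenever $p(c)>0$. Then some revising sampler achieves $\KL(p\|q)\le\varepsilon$ in $M\exp O(\sqrt{\log(MN/\varepsilon)})$ rounds.
\end{corollary}
\begin{proof}
Replace $\lambda$ by $\lambda/M$ in $\alpha_0$ and in the application of Lemma~\ref{lem:core}. The remainder $G$ is then $\lambda$-spread for $\widehat p(\cdot\mid K)$, so Lemma~\ref{lem:cover} applies to the actual draws. The number of phases, and with it both bounds in \eqref{eq:total}, grows by a factor $O(M)$. In the conversion to divergence, $\log(|\Sigma|/\zeta)$ becomes $\log(M|\Sigma|/\zeta)$. Take $\zeta=(\varepsilon/(4MN))^2$ and $L=O(\log(MN/\varepsilon))$.
\end{proof}

Call a sampler \emph{deterministic} if its decisions are functions of the draws seen so far, including discarded ones. Put $H_\infty=\sum_j\log(1/\max_sp_j(s))$.

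\begin{proposition}[Removing private randomness]\label{prop:derand}
Suppose $H_\infty>0$ and $0<\varepsilon<1$. Every selecting or revising sampler with at most $T$ rounds is matched within total variation $\varepsilon$ by a deterministic sampler of the same class with at most $T+m$ rounds, where $m=\lceil(d\log|\Sigma|+\log(1/\varepsilon))/H_\infty\rceil$.
\end{proposition}
\begin{proof}
By Carath\'eodory's theorem, the output law is a mixture of the laws of at most $|\Sigma|^d$ deterministic samplers. Discard $m$ initial rounds and use their draws as a seed. Each seed has probability at most $e^{-mH_\infty}$. List the seeds and cut the list into consecutive groups, so that the mass of each group is within $e^{-mH_\infty}$ of the corresponding mixture weight. Run the sampler assigned to the observed group. The error is at most $|\Sigma|^de^{-mH_\infty}\le\varepsilon$.
\end{proof}
For fair binary marginals, as in the targets of \cite{ljw}, $m=2$ gives $\varepsilon=2^{-d}$. Once draws can be discarded, randomization therefore saves at most two rounds on such targets, up to that error in total variation.

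\begin{proposition}[Very large alphabets]\label{prop:alphabet}
For $d\ge2$ there is a target with $|\Sigma|=d^{3(d-1)}$ on which every revising sampler with fewer than $d$ rounds has $\TV(p,q)\ge1/2$.
\end{proposition}
\begin{proof}
Give each pair $\{i,j\}$ an independent uniform label in $[d^3]$, and let $X_j$ list the labels of the pairs containing $j$. In any context, two tokens drawn in the same round agree on their common label with probability $d^{-3}$. With probability at least $1/2$, this never happens during the run. An output in the support then contains at most one token from each round, which is impossible with fewer than $d$ rounds.
\end{proof}

\section{Discussion}
Random and adaptive schedules can help greatly on particular targets, but their worst-case speedup with exact marginals is at most polylogarithmic. Control over which draws survive changes the worst case. Over polynomial alphabets, the bound falls to $\widetilde O(\sqrt d)$ with rejection and to $d^{o(1)}$ with revision as well.

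These results count rounds only. The rules are defined through exponentially large couplings, the constants in \eqref{eq:parameters} are large, and we have no matching lower bound for Theorem~\ref{thm:main} or Theorem~\ref{thm:select}. The only superpolylogarithmic loss in Theorem~\ref{thm:main} comes from the search over masking rates in Lemma~\ref{lem:scale}. Can it be removed? The proof also retains the core $C$ while hiding it from the predictor. Is subpolynomial depth possible when masking a token destroys it? Finally, for which targets can useful acceptance rules be computed or learned efficiently?

\begingroup\small\raggedright
\endgroup

\appendix
\section{Proof of the covering lemma}\label{app:cover}
Discard tokens with $\mu(t)=0$, which never occur in $G$. Put $R=\lceil2L\rceil\le4L$, $\kappa=2^{-36}$, $v(t)=\mu(t)/R$ and $v(g)=\prod_{t\in g}v(t)$. Then
\begin{equation}\label{eq:spread}
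\Pr(g\subseteq G)\le\kappa^{|g|}v(g)\qquad\text{for every }g.
\end{equation}
Let $V$ contain each token $t$ independently with probability $v(t)$.

\paragraph{Covering half.}
Take $G$ and $V$ independent, and let $W=G\cup V$. Using fresh randomness, draw $G'$ from the conditional law of $G$ given $W$. Then $G'$ has the law of $G$, and $G'\setminus V\subseteq G\cap G'$. We show that
\begin{equation}\label{eq:half}
\E|G\cap G'|\le\tfrac12\E|G|.
\end{equation}
For $a\subseteq w$ we have $\Pr(W=w\mid G=a)=\Pr(V=w)/v(a)$. So, with $\Psi(w)=\sum_{a\subseteq w}\Pr(G=a)/v(a)$,
\[
\Pr(W=w)=\Psi(w)\Pr(V=w),\qquad
\Pr(G'=a'\mid W)=\frac{\Pr(G=a')\ind\{a'\subseteq W\}}{v(a')\Psi(W)}.
\]
The first identity implies $\Pr(\Psi(W)\le z)\le z$. The second gives, for $g\subseteq a$,
\[
\Pr\bigl(G\cap G'=g,\ \Psi(W)>z\mid G=a\bigr)
\le\frac1z\sum_{a':\,a'\cap a=g}\Pr(G=a')\frac{v(a'\setminus a)}{v(a')}\le\frac{\kappa^{|g|}}z.
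\]
For nonempty $a$, take $z=32^{-|a|}$ and sum over $g\subseteq a$ with $|g|>|a|/4$. The sum is at most $(64\kappa^{1/4})^{|a|}\le1/8$. Consequently
\[
\E|G\cap G'|\le\tfrac14\E|G|+\tfrac18\E|G|+\E\bigl[|G|\,\ind\{\Psi(W)\le32^{-|G|}\}\bigr].
\]
If $\E|G|<1/2$, then $\Psi\ge\Pr(G=\emptyset)>1/2$ and the last term vanishes. Otherwise it is at most $\sum_{k\ge1}k32^{-k}<1/16\le\E|G|/8$. This proves \eqref{eq:half}.

\paragraph{Iteration.}
We claim that any $G$ satisfying \eqref{eq:spread} can be coupled with independent copies $V_1,\dots,V_m$ of $V$ so that $\E|G\setminus\bigcup_iV_i|\le2^{-m}\E|G|$. The case $m=0$ is trivial. For the inductive step, construct $(G',V)$ as above and put $V_1=V$. The set $G'\setminus V$ is contained in $G$, which is independent of $V$. It therefore satisfies \eqref{eq:spread} conditionally on each value of $V$. Apply the case $m-1$ to each of these conditional laws. The sets $V_2,\dots,V_m$ have the same joint law for every value of $V_1$, so they are independent of it. By \eqref{eq:half}, this couples $G'$ as required.

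Take $m=R$ and $V^*=\bigcup_iV_i$. Then $\Pr(G\not\subseteq V^*)\le d2^{-R}\le\eta$. The set $V^*$ contains tokens independently, each $t$ with probability at most $\mu(t)$.

\paragraph{One token per coordinate.}
Fix a family $\mathcal G$ of partial assignments, and consider the event that a set of tokens contains a member of $\mathcal G$. Replace the tokens of $V^*$ by those of an independent $Y\sim\mu$, one coordinate at a time. Given all other coordinates, the event either holds regardless or holds exactly when the current coordinate offers a token from some set $I$. This has probability $\sum_{t\in I}\mu(t)$ under $Y$, and at most that under $V^*$. No replacement lowers the probability, so
\[
\Pr(Y\text{ contains a member of }\mathcal G)\ge\Pr(G\in\mathcal G)-\eta.
\]
Form the bipartite network that joins $g$ to $y$, with infinite capacity, whenever $g\subseteq y$. Give the source and sink edges the capacities $\Pr(G=g)$ and $\Pr(Y=y)$. The last display says that every cut has capacity at least $1-\eta$. A maximum flow thus has value at least $1-\eta$, and pairing the leftover mass arbitrarily gives the coupling.\qed

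\section{Proof of exact sampling by selection}\label{app:select}
If $\log|\Sigma|>d$, commit one coordinate per round. Otherwise put $w=1+\lceil\sqrt{d/\log|\Sigma|}\rceil\ge2$.

\paragraph{An ideal path.}
Let $\sigma$ be a uniform permutation independent of $X$. Put $t_k=(\sigma_k,X_{\sigma_k})$ and $h_k=\{t_1,\dots,t_k\}$. Then $(h_k)$ is a Markov chain that adds the token $t$ with probability $p(t\mid h_k)/(d-k)$. Independently \emph{flag} each index $k$ with probability $\rho_k$, where $\rho_k=1/w$ for $k\le d-w$ and $\rho_k=1$ otherwise.

Divide the indices into consecutive stages, the first starting at $0$. A stage starting at $c$ ends at the first $k>c$ that is flagged or has
\[
R_k:=\frac{p(h_k\mid h_c)}{\prod_{i=c+1}^kp(t_i\mid h_c)}>2.
\]
Represent this stage by the two moves
\[
(h_c,\mathrm{bulk})\to(h_{k-1},\mathrm{single})\to(h_k,\mathrm{bulk}).
\]
This defines a random path in a directed acyclic graph. Consider the Markov chain that leaves each node with the path's conditional law of the next node, given that the path visits this node. By induction in topological order, the chain and the path visit every node with the same probability. They therefore have the same expected number of moves and the same terminal law $p$.

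We implement each move of this chain by a round that succeeds with probability $1/2$ and has the correct law given success. After a failure, the sampler commits nothing and tries again.

\paragraph{Single moves.}
Let $|h|=k-1$. The path visits $(h,\mathrm{single})$ whenever $h_{k-1}=h$ and $k$ is flagged. The law $\nu$ of the token added from this node thus satisfies
\[
\nu(t)\le\frac{p(t\mid h)}{\rho_k(d-k+1)}\le p(t\mid h).
\]
Let $\nu_j$ be its total mass on coordinate $j$. Scan the draws in coordinate order. If none has been chosen yet, choose the draw $t$ at coordinate $j$ with probability
\[
\frac{\nu(t)}{p(t\mid h)\bigl(2-\sum_{i<j}\nu_i\bigr)}\le1.
\]
By induction, the scan reaches $j$ with probability $1-\frac12\sum_{i<j}\nu_i$, and each $t$ is chosen with probability $\nu(t)/2$.

\paragraph{Bulk moves.}
We use the acceptance rule of block verification \cite{sun}. Stage boundaries are stopping times. Hence, given a visit to $(h_c,\mathrm{bulk})$, the ideal tokens and flags continue with their original transition laws. The sampler lists its draws in a uniformly random order as $t_{c+1},\dots,t_d$. The likelihood ratio of an ideal prefix ending at $k$ to such a prefix of draws is $R_k$. Define
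\[
y_k=\frac{R_k}2\prod_{i=c+1}^k(1-\rho_i)\ind\{R_i\le2\},\qquad
\bar y_k=\E[y_{k+1}\mid t_{c+1},\dots,t_k],
\]
where the expectation is under the law of the draws. Then $y_c=1/2$, $y_d=0$ and $0\le y_k<1$. A change of measure gives
\begin{equation}\label{eq:bulk}
y_k-\bar y_k=\frac{R_k}2\Pr\nolimits_{\mathrm{ideal}}(\text{the stage ends at }k+1\mid t_{c+1},\dots,t_k).
\end{equation}
Given the draws, mark each $k\in\{c,\dots,d-1\}$ independently with probability $(y_k-\bar y_k)/(1-\bar y_k)$. Commit the prefix ending at the last mark, and fail if there is no mark. Backward induction shows that, given the prefix ending at $k$, no index $\ge k$ is marked with probability $1-y_k$. So $k$ is the last mark with conditional probability $y_k-\bar y_k$. By \eqref{eq:bulk}, every prefix is committed with exactly half its ideal probability.

\paragraph{The number of stages.}
The expected number of flags is at most $d/w+w$. Every other stage ends at an index $\tau$ with $R_\tau>2$. The function $x\log x-x+1$ is nonnegative, and is at least $x/6$ for $x>2$. Conditionally on the past at the start of a stage, this gives
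\[
\E_{\mathrm{ideal}}\log R_\tau=\E_{\mathrm{draws}}[R_\tau\log R_\tau-R_\tau+1]\ge\tfrac16\Pr\nolimits_{\mathrm{ideal}}(R_\tau>2).
\]
From now on all expectations are ideal. Let $c(k)$ be the last stage boundary at or before $k$. For $k\le d-1$, let $M_k$ be the conditional marginal of coordinate $\sigma_d$ given $h_k$. Given the first $k$ tokens and flags, both $\sigma_{k+1}$ and $\sigma_d$ are uniform over the remaining coordinates. Hence
\[
\E\sum_{\text{stages}}\log R_\tau=\sum_{k=0}^{d-1}\E\KL(M_k\|M_{c(k)}).
\]
The last term vanishes because $d-1$ is always a boundary. The sequence $(M_k)$ is a martingale for the filtration generated by $\sigma_d$ and the first $k$ tokens and flags. For $k\le d-2$, convexity and the independence of the next flag give
\[
\E\KL(M_k\|M_{c(k)})\le\E\KL(M_{k+1}\|M_{c(k)})
\le w\,\E\bigl[\ind\{k+1\text{ is a boundary}\}\KL(M_{k+1}\|M_{c(k)})\bigr].
\]
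For successive boundaries $c<\tau\le d-1$, optional stopping shows that $\KL(M_\tau\|M_c)$ and $H(M_c)-H(M_\tau)$ have the same conditional expectation given the past at $c$. The sum over $k$ therefore telescopes to at most $w\log|\Sigma|$.

The expected number of stages is thus at most $d/w+w+6w\log|\Sigma|=O(\sqrt{d\log|\Sigma|})$. Each stage has two moves, and each move takes two rounds in expectation.\qed

\end{document}
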